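# A Short Proof of the Arora–Hazan–Kale Bound for the MAXQP Semidefinite Program

Claude

*Autonomous unpublished manuscript*

## Abstract

*Arora, Hazan, and Kale (AHK) approximate the MAXQP semidefinite program within a factor $1-O(\varepsilon)$ in randomized time $\tilde O\big(\frac{n^{1.5}}{\varepsilon^{2.5}}\min\{N,\frac{n^{1.5}}{\varepsilon\alpha^*}\}\big)$. The cost matrix is $n\times n$ and symmetric, with non-negative diagonal and $N\ge n$ non-zero entries whose absolute values sum to 1, and $\alpha^*$ is the optimum. Their proof combines multiplicative weights with Vaidya's cutting plane method, the Lanczos algorithm, and random sparsification. We give a self-contained proof that uses one multiplicative weights loop and the Chebyshev recurrence. Under the same assumptions it yields the stronger bound $\tilde O\big(nN/(\varepsilon^{2.5}\sqrt{\alpha^*})\big)$ on the number of arithmetic operations.*

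## 1. Introduction

This paper concerns the following semidefinite program (SDP):

$$
\begin{aligned}
\max\ & A\bullet X\\
& X_{ii}\le 1 \qquad i=1,\dots,n\\
& X\succeq 0
\end{aligned}
\tag{MAXQP}
$$

We write $A\bullet X=\sum_{ij}A_{ij}X_{ij}$, and $X\succeq0$ means that $X$ is positive semidefinite. Throughout, $n\ge2$ and $A$ is a symmetric $n\times n$ matrix with non-negative diagonal and $N\ge n$ non-zero entries, scaled so that $\sum_{ij}|A_{ij}|=1$. This is the setting of [2]. The optimum is denoted $\alpha^*$, the accuracy is $0<\varepsilon\le\frac12$, and $\tilde O$ hides logarithmic factors.

When $A$ is a graph Laplacian, (MAXQP) is the MAXCUT relaxation of Goemans and Williamson [7]. Klein and Lu [8] solved that case approximately in time $\tilde O(nN/\varepsilon^3)$, by combining the packing framework of Plotkin, Shmoys, and Tardos [11] with the power method. Applications such as correlation clustering [4] need indefinite $A$. These instances are harder, because $\alpha^*$ may be of order $1/n$ and large negative eigenvalues slow down the eigenvector computations.

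The main running time bound of Arora, Hazan, and Kale [2, Theorem 3] covers indefinite $A$. It gives a $1-O(\varepsilon)$ approximation in time

$$
\tilde O\left(\frac{n^{1.5}}{\varepsilon^{2.5}}\cdot\min\left\{N,\ \frac{n^{1.5}}{\varepsilon\alpha^*}\right\}\right).
\tag{1}
$$

The proof draws on all the techniques of their paper. A binary search turns the objective into a constraint of high *width*, that is, one with a large range of values. Multiplicative weights then handles the diagonal constraints, and each of its rounds solves an inner SDP by Vaidya's algorithm [13]. That algorithm calls the Lanczos method, whose analysis comes from [9]. The second term of the minimum also needs a spectral sparsification theorem.

Later algorithms based on matrix exponentials, by Arora and Kale [3] and by Lee and Padmanabhan [10], are faster when $\alpha^*$ and $\varepsilon$ are large. The bound in [10] is $\tilde O(N/\varepsilon^{3.5})$ for *additive* error $\varepsilon$. For relative error it becomes $\tilde O(N/(\varepsilon\alpha^*)^{3.5})$, which does not imply (1). Interior point methods have also improved, most recently in [12], but they use much heavier machinery and do not give (1) for sparse $A$.

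**Our work.** We prove (1) with no inner SDP, no sparsification, and no appeal to an analysis of the Lanczos method.

Let $D$ be the diagonal matrix of absolute row sums of $A$. Then $D+A\succeq0$, and its MAXQP optimum is $1+\alpha^*$. One could apply a packing algorithm to $D+A$, but the relative accuracy would have to be $\varepsilon\alpha^*$, which multiplies the number of rounds by $1/(\alpha^*)^2$.

We instead run the packing algorithm on the indefinite matrix $A$ and apply the shift *only inside the oracle*. The algorithm just needs a vector with $x^\top Ax>x^\top Yx$, where $Y$ is the diagonal matrix of current weights. This condition is unchanged when $D$ is added to both $A$ and $Y$. After we rescale by $D+Y$, the unwanted eigenvalues all lie in $[0,1]$, and a Chebyshev polynomial of degree $\tilde O(1/\sqrt{\varepsilon\alpha^*})$ suppresses them. This is fast enough to give both terms of (1).

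The individual tools are known. Rank-one updates from a diagonally scaled eigenproblem are due to Klein and Lu [8], whose algorithm is the closest to ours. The step size and potential argument are those of Garg and Könemann [6], and the slowly moving threshold follows Fleischer [5]. Scaling by absolute row sums appears in [10]. Applying a Chebyshev polynomial to a random vector is classical; see [9, 1]. Our contribution is the placement of the shift, and the observation that these tools then suffice.

### 1.1. Overview of the results

Running times count real arithmetic operations, including square roots and uniform random samples. As in [2], the solution is returned as a sum of rank-one matrices.

**Theorem 1** *Let $A$ and $\varepsilon$ be as above, and let $0<\delta\le\frac12$. There is a randomized algorithm which, with probability at least $1-\delta$, returns a feasible solution of* (MAXQP) *of value at least $(1-4\varepsilon)\alpha^*$ in time*

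$$
O\left(\frac{nN}{\varepsilon^{2.5}\sqrt{\alpha^*}}\,\log n\,\log\frac{n}{\varepsilon\delta}\right).
$$

*The algorithm is not given $\alpha^*$. For $\delta=1/\mathrm{poly}(n)$, this time is within the bound (1).*

| Task | Proof in [2] | This proof |
|---|---|---|
| Locating $\alpha^*$ | Binary search over feasibility SDPs | One run with a decreasing threshold |
| Diagonal constraints | Multiplicative weights | Multiplicative weights |
| Width of the objective | Inner SDP, Vaidya's algorithm | Does not arise |
| Finding a direction | Lanczos analysis of [9] | Chebyshev recurrence, analyzed directly |
| Second term of (1) | Random sparsification | The inequality $N\le n^2$ |

**Figure 1. The two proofs compared.**

Sections 2–4 contain the whole proof, and use no result from the references. Section 5 is an independent supplement on the general hybrid bound of [2, Corollary 1], which allows a constant number of high-width constraints.

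## 2. A description of the method

**Step I: The range of the optimum.** A feasible $X$ has $|X_{ij}|\le1$, so $\alpha^*\le1$. For a lower bound, take, as in [2], $X_{ii}=1$ and $X_{ij}=\mathrm{sgn}(A_{ij})/n$ for $i\neq j$. This matrix is diagonally dominant, hence feasible, and its value is at least $1/n$ because $A_{ii}\ge0$. Thus

$$
1/n\le\alpha^*\le1. \tag{2}
$$

Raising a diagonal entry of $X$ to 1 preserves feasibility and does not lower the value. We may therefore fix an optimal solution $X^*$ with unit diagonal.

**Step II: The algorithm.** The subroutine ORACLE, given in Section 3, takes a positive diagonal matrix $Y$ and tries to find a vector $x$ with $x^\top Ax>x^\top Yx$. Set $L=\varepsilon^{-2}\ln n$.

> Start with $X=0$, threshold $\alpha=1$, and weights $w_1=\dots=w_n=1$.
>
> While $\max_iX_{ii}<L$, perform the following round.
>
> 1. Let $W=\sum_iw_i$ and $Y=\frac{\alpha}{W}\,\mathrm{diag}(w)$. Compute $x=\text{ORACLE}(Y)$.
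> 2. If $x^\top Ax>x^\top Yx$, *accept*: scale $x$ so that $\max_i|x_i|=1$, add $xx^\top$ to $X$, and multiply each $w_i$ by $1+\varepsilon x_i^2$.
> 3. Otherwise, *reject*: multiply $\alpha$ by $1-\varepsilon$.
>
> Return $X/\max_iX_{ii}$.

We store $X$ as the list of accepted vectors, together with its diagonal. A round then costs one call to ORACLE and $O(N)$ further operations.

**Step III: The value of the output.** The next lemma holds however ORACLE behaves.

**Lemma 1** *If the algorithm stops with threshold $\alpha_f$, its output is feasible and has value at least $(1-2\varepsilon)\alpha_f$.*

PROOF: Feasibility follows from the final scaling. In an accepting round, $x^\top Ax>x^\top Yx>0$ and $\alpha\ge\alpha_f$, so $W$ is multiplied by

$$
1+\frac{\varepsilon}{\alpha}\,x^\top Yx\ \le\ \exp\left(\frac{\varepsilon}{\alpha_f}\,x^\top Ax\right).
$$

At the end, therefore, $W\le n\exp(\varepsilon\,A\bullet X/\alpha_f)$. On the other hand, $1+\varepsilon t\ge(1+\varepsilon)^t$ for $t\in[0,1]$, so $W\ge w_i\ge(1+\varepsilon)^{X_{ii}}$ for every $i$. Put $K=\max_iX_{ii}\ge L$. Comparing the two bounds on $W$ gives

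$$
\frac{A\bullet X}{K}\ \ge\ \alpha_f\left(\frac{\ln(1+\varepsilon)}{\varepsilon}-\frac{\ln n}{\varepsilon K}\right)\ \ge\ \alpha_f\left(1-\frac{\varepsilon}{2}-\varepsilon\right). \qquad\square
$$

## 3. Implementing ORACLE by the Chebyshev recurrence

We now show that a rejection is unlikely once the threshold is a little below the optimum.

**Lemma 2** *Let $Y$ be a positive diagonal matrix of trace $\alpha\le1$, and let $0<\eta<1$. In time $O\big(\frac{N}{\sqrt{\varepsilon\alpha}}\log\frac{n}{\varepsilon\alpha\eta}\big)$ one can compute a random vector $x$ such that, if $\alpha\le(1-\varepsilon)\alpha^*$, then $x^\top Ax>x^\top Yx$ with probability at least $1-\eta$.*

PROOF: Put $\gamma=\varepsilon\alpha/2$. The Chebyshev polynomials are defined by $T_0=1$, $T_1=t$, and $T_{j+1}=2tT_j-T_{j-1}$. By induction, $T_k\big(\frac{s+s^{-1}}{2}\big)=\frac{s^k+s^{-k}}{2}$. Taking first $|s|=1$, and then $s=t+\sqrt{t^2-1}\ge1+\sqrt\gamma\ge2^{\sqrt\gamma}$, we get

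$$
|T_k(t)|\le1\ \text{ for }0\le t\le1,
\qquad
T_k(t)\ge2^{k\sqrt\gamma-1}\ \text{ for }t\ge1+\gamma. \tag{3}
$$

Let $D$ be diagonal with $D_{ii}=\sum_j|A_{ij}|$, so that its trace is 1. Define

$$
S=D+Y,\qquad B=S^{-1/2}(D+A)S^{-1/2},\qquad
k=\left\lceil\frac1{\sqrt\gamma}\log_2\frac{4n}{\eta\sqrt\gamma}\right\rceil .
$$

ORACLE draws $v$ uniformly from $[-1,1]^n$, computes $z=T_k(B)v$ by the recurrence, and returns $x=S^{-1/2}z$. Since $S$ is diagonal, this takes $O(Nk)$ time.

Suppose that $\alpha\le(1-\varepsilon)\alpha^*$. Let $\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues of $B$, with orthonormal eigenvectors $u_1,\dots,u_n$. The matrix $D+A$ is diagonally dominant, so every $\lambda_j\ge0$. Also $\lambda_1S-(D+A)\succeq0$. Taking the inner product with $X^*$ gives $\lambda_1(1+\alpha)\ge1+\alpha^*$, and hence

$$
\lambda_1\ \ge\ 1+\frac{\alpha^*-\alpha}{1+\alpha}\ \ge\ 1+\gamma .
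$$

By (3) and the choice of $k$, we have $T_k(\lambda_1)\ge 2n/(\eta\sqrt\gamma)$.

Some coordinate of $u_1$ has absolute value at least $1/\sqrt n$. Conditioned on the other coordinates of $v$, the number $u_1^\top v$ is uniform on an interval of length at least $2/\sqrt n$. So $|u_1^\top v|\ge\eta/\sqrt n$ with probability at least $1-\eta$. Assume that this holds, and expand

$$
x^\top(A-Y)x\ =\ z^\top(B-I)z\ =\ \sum_j(\lambda_j-1)\,T_k(\lambda_j)^2\,(u_j^\top v)^2 .
$$

The term $j=1$ is at least $\gamma\cdot\frac{4n^2}{\eta^2\gamma}\cdot\frac{\eta^2}{n}=4n$. The other terms with $\lambda_j>1$ are non-negative. By (3), the terms with $\lambda_j\in[0,1]$ sum to at least $-\|v\|^2\ge-n$. The total is positive. $\square$

## 4. Application to MAXQP

It remains to count the rounds.

PROOF: **[Theorem 1]** Let $Q=nL+\varepsilon^{-1}\ln(4n)+1$. Run the algorithm using Lemma 2 with $\eta=\delta/Q$ and fresh randomness in each round. Call a round *bad* if it rejects although $\alpha\le(1-\varepsilon)\alpha^*$. Conditioned on the past, each round is bad with probability at most $\eta$.

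The threshold starts at $1\ge\alpha^*$. Until a bad round occurs, it is lowered only when it exceeds $(1-\varepsilon)\alpha^*$, so by (2)

$$
\alpha\ \ge\ (1-\varepsilon)^2\alpha^*\ \ge\ \frac{\alpha^*}{4}\ \ge\ \frac1{4n}. \tag{4}
$$

Suppose round $t$ begins and no earlier round was bad. By (4), at most $\varepsilon^{-1}\ln(4n)$ earlier rounds rejected. Fewer than $nL$ accepted, since each acceptance adds at least 1 to the trace of $X$, and the trace is still below $nL$. Hence $t\le Q$.

In particular, a first bad round must be among the first $Q$ rounds. By the union bound, with probability at least $1-\delta$ there is none. In that case the algorithm stops within $Q=O(n\varepsilon^{-2}\log n)$ rounds. By Lemma 2 and (4), each round takes time $O\big(\frac{N}{\sqrt{\varepsilon\alpha^*}}\log\frac{n}{\varepsilon\delta}\big)$. By Lemma 1 and (4), the output has value at least $(1-2\varepsilon)(1-\varepsilon)^2\alpha^*\ge(1-4\varepsilon)\alpha^*$.

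Finally, (2) and $N\le n^2$ give

$$
\frac{nN}{\sqrt{\alpha^*}}\le n^{1.5}N
\qquad\text{and}\qquad
\frac{nN}{\sqrt{\alpha^*}}\le\frac{n^3}{\varepsilon\alpha^*},
$$

so the running time is within (1). $\square$

For MAXCUT with non-negative edge weights, $A$ is the scaled Laplacian, and $X=I$ shows that $\alpha^*\ge\frac12$. The time is then $\tilde O(nN/\varepsilon^{2.5})$. This removes the factor $\sqrt n$ that [2] loses against Klein and Lu on sparse graphs.

## 5. Extension to general constraints

For their other applications, AHK use a general bound for systems with a constant number of high-width constraints [2, Corollary 1]. They remark that binary search can replace Vaidya's algorithm in this case. We carry out their suggestion, together with the standard multiplicative weights analysis, so that this bound also has a complete elementary proof. We do not treat a growing number of high-width constraints, which Theorems 2 and 7 of [2] allow.

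Let $f_1,\dots,f_m$ and $g_1,\dots,g_h$ be affine functions on a convex set $\mathcal P$, and let $1\le\ell\le\rho\le\sigma$. Each $f_j$ takes values in $[-\ell,\rho]$ or in $[-\rho,\ell]$, and each $g_i$ takes values in $[-\sigma,\sigma]$. We seek a point at which all of them are non-negative.

We assume an oracle, running in time $T_{\rm oracle}$, that is given a convex combination $\phi$ of these functions. It either returns $X\in\mathcal P$ with $\phi(X)\ge-\varepsilon/2$, together with the values of the constraints at $X$, or correctly reports that $\phi<0$ on $\mathcal P$.

**Theorem 2** *In this setting, for constant $h$, one can find a point of $\mathcal P$ at which every constraint is at least $-\varepsilon$, or correctly report infeasibility, in time*

$$
O\left(\frac{\ell\rho\log(2m)}{\varepsilon^2}\,\log^h\!\left(\frac{\sigma}{\varepsilon}\right)(T_{\rm oracle}+m)\right).
$$

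PROOF: A report that $\phi<0$ proves infeasibility, so assume none occurs. Points are stored as convex combinations of oracle outputs, along with their constraint values. Let $q=\lceil\log_2(16(h+1)\sigma/\varepsilon)\rceil$ and $\tau=2\sigma2^{-q}$, so that $h\tau\le\varepsilon/8$.

*Claim.* Given convex combinations $\phi_0,\dots,\phi_r$ of the constraints, $(q+2)^r$ oracle calls suffice to find a point at which all of them are at least $-\varepsilon/2-r\tau$.

The case $r=0$ is the oracle. For $r\ge1$, put $e=\varepsilon/2+(r-1)\tau$, $\Delta=\phi_1-\phi_0$, and $\psi_\theta=\phi_0+\theta\Delta$ for $\theta\in[0,1]$. By induction we can find a point $X_\theta$ at which $\psi_\theta,\phi_2,\dots,\phi_r$ are all at least $-e$. If $\Delta(X_0)\ge0$, return $X_0$. If $\Delta(X_1)\le0$, return $X_1$.

Otherwise, $q$ bisection steps produce $\theta$ and $\theta'=\theta+2^{-q}$ with $\Delta(X_\theta)<0\le\Delta(X_{\theta'})$. Return the point $X$ between $X_\theta$ and $X_{\theta'}$ at which $\Delta(X)=0$. Since $|\psi_\theta-\psi_{\theta'}|\le\tau$, the function $\psi_\theta$ is at least $-e-\tau$ at both endpoints. Thus $\phi_0(X)=\phi_1(X)=\psi_\theta(X)\ge-e-\tau$. The bounds on $\phi_2,\dots,\phi_r$ survive averaging, which proves the claim.

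Now let $\beta=\varepsilon/(8\ell\rho)$, start with all $w_j=1$, and perform $M=\lceil8\ln(2m)/(\beta\varepsilon)\rceil$ rounds. In round $t$, use the claim to find a point $Z_t$ at which $\sum_jw_jf_j/\sum_jw_j$ and $g_1,\dots,g_h$ are all at least $-5\varepsilon/8$. Then multiply each $w_j$ by $1-\beta f_j(Z_t)$. Return the average $\bar Z$ of the $Z_t$, which satisfies $g_i(\bar Z)\ge-5\varepsilon/8$ for all $i$.

The final total weight is at most $m\exp(5\beta\varepsilon M/8)$. Comparing it with the single weight $w_j$, and using $\ln(1-u)\ge-u-u^2$ for $|u|\le\frac12$, gives

$$
-f_j(\bar Z)\ \le\ \frac{6\varepsilon}{8}+\frac{\beta}{M}\sum_tf_j(Z_t)^2 .
$$

The range of $f_j$ implies $f_j^2\le\ell\rho\pm(\rho-\ell)f_j$, with a sign that depends only on $j$. The last term is therefore at most $\varepsilon/8+|f_j(\bar Z)|/8$. If $f_j(\bar Z)<0$, it follows that $|f_j(\bar Z)|\le\varepsilon$. $\square$

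For SDPs, take $\mathcal P=\{X\succeq0:\mathbf{Tr}(X)\le R\}$ and write $\phi(X)=F\bullet X-b$. If $b\le0$, the oracle returns $X=0$. Otherwise put $C=F-\frac bRI$, so that $\phi(X)=C\bullet X-b\,(1-\mathbf{Tr}(X)/R)$. A unit vector with $x^\top Cx\ge-\frac{\varepsilon}{2R}$ gives the answer $Rxx^\top$, and if $C$ is negative definite then $\phi<0$ on $\mathcal P$. Each oracle call thus needs one approximate eigenvector computation. For polynomially bounded $\sigma$, Theorem 2 becomes Corollary 1 of [2].

## 6. Conclusions and Future Work

The AHK bound for (MAXQP) follows from a packing algorithm whose oracle works with a shifted and rescaled cost matrix. The shift costs only a factor $1/\sqrt{\alpha^*}$, which is small enough to make sparsification unnecessary.

The factor $n$ in Theorem 1 arises because an accepted vector may be concentrated on one coordinate. Matrix exponential methods [3, 10] avoid this factor, at the price of a longer analysis and a worse dependence on $\alpha^*$ and $\varepsilon$. It would be interesting to remove it while keeping both our dependence on these parameters and a proof of comparable length.
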